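# A local Bernstein inequality and exact asymptotics for the deviations of sums of random fields

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60F10, 60E15, 60B12, 65C05.

*Key words and phrases.* Moderately large deviations, sums of random fields, local limit theorem, entropy method, Stein's method, continuity modulus.

**Abstract**

Let $p_n(x)$ be the probability that the uniform norm of the normalized sum of $n$ independent samples of a centered random field is at least $x$, and let $\sigma^2$ be the largest variance of the field. Assuming only that the norm of one sample has an exponential moment, we prove a two-sided non-asymptotic inequality which shows that $\ln (p_n(x)/p_n(x'))$ equals $(x'^2-x^2)/2\sigma^2$ up to a small relative error. It applies when $x$ is large compared with $\sigma$ and with the expected norm, $x'$ is small compared with $\sqrt n$, and $x'-x$ is large compared with $n^{-1/2}$. The constants do not depend on the parametric set. Consequently, if the logarithmic asymptotics of $p_n$ holds throughout the moderate zone, then it also holds for increments on every scale larger than $n^{-1/2}$.

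We also prove a formula which expresses $p_n(x)$, up to a factor $1+o(1)$, through an exponential moment. It holds in the whole moderate zone for bounded fields satisfying the central limit theorem, and for fields satisfying Bernstein's condition with a finite entropy integral. Under the central limit theorem and an exponential moment alone, we obtain it for $x\to\infty$, $x=O(\sqrt n/\ln n)$.

## 1. Introduction

The uniform error of a dependent sampling Monte Carlo method is the norm of a sum of independent random fields, and so is the discrepancy of an empirical measure. The tail of this norm determines how much accuracy must be given up to gain confidence.

Let $\xi_1,\xi_2,\dots$ be independent samples of a centered random field $\xi(t)$, $t\in T$. We take $T$ countable, which covers separable fields and random elements of separable Banach spaces. Put $\|\xi\|=\sup_t|\xi(t)|$ and
$$S_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad p_n(x)=P\{\|S_n\|\ge x\},\qquad m_n=E\|S_n\| .$$
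Write $\sigma_t^2=E\xi^2(t)$ and $\sigma=\sup_t\sigma_t$, and assume throughout that $0<\sigma<\infty$. A sequence $x_n$ is called *moderate* if $x_n\to\infty$ and $x_n/\sqrt n\to0$.

Kurbanmuradov and Sabelfeld [12] obtained an explicit exponential bound for $p_n(x)$ under Bernstein's condition and an entropy condition. For fields of logarithmic entropy they showed that it reproduces the rough asymptotics
$$\ln p_n(x_n)\sim-\frac{x_n^2}{2\sigma^2}\tag{1.1}$$
along moderate sequences. General results of this logarithmic type are due to Ledoux [13]. Relation (1.1) leaves a factor $e^{o(x_n^2)}$ undetermined. In particular, it does not say by how much $x$ must grow to halve $p_n(x)$.

Finer results are known under additional structure.

- For Gaussian fields, Ehrhard's inequality [8] allows one to differentiate (1.1). Lifshits [15] expressed the exact tail of a Gaussian supremum through its Laplace transform.
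- For sums in Banach spaces, Bentkus and Račkauskas [2] compared $p_n(x)$ with the tail of the Gaussian limit. Convex sets are treated in [9], and maxima of many coordinates in [11, 10]. Such comparisons require a Gaussian approximation, and in general they end at $x=o(n^{1/6})$, even for a single random variable.
- Exact formulas are available for Hilbert norms, see [21], and for fields on Euclidean parametric sets with a prescribed local structure [4, 16].

In general a Gaussian approximation gives little local information. The convergence of the distribution of $\|S_n\|$ can be arbitrarily slow [17], and (1.1) can hold when the central limit theorem fails.

The main result of this paper is that (1.1) can nevertheless be differentiated. We prove a non-asymptotic inequality (Theorem 1) with the following consequence (Theorem 2). If (1.1) holds for all moderate sequences, then
$$\ln\frac{p_n(x_n)}{p_n(x_n')}\sim\frac{x_n'^2-x_n^2}{2\sigma^2}\tag{1.2}$$
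for all moderate $x_n<x_n'$ with $\sqrt n\,(x_n'-x_n)\to\infty$. No other assumption on the field is needed, and the scale $n^{-1/2}$ is the best possible. Theorem 3 then gives a formula of Bahadur–Rao type [1] for $p_n(x_n)$ itself. It holds under the hypotheses of [12], and also for every bounded field satisfying the central limit theorem, with no assumption on the rate of convergence.

The proofs remove one summand and follow the point at which the supremum is attained. The tensorization of entropy and the leave-one-out increments come from the proofs of Talagrand's inequality by Ledoux, Massart and Bousquet, see [3]. The compensated supremum in Section 4 was used by Rio [18], following Tsirelson. We combine these tools with an identity of Stein's type whose remainder is a *positive* measure. Positivity bounds the density of the supremum from above. The entropy inequality shows that the remainder is small, and this bounds the density from below.

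## 2. A local Bernstein inequality for sums of random fields

We say that $\xi$ satisfies *Cramér's condition* if, for some $b>0$,
$$E\exp\{\|\xi\|/b\}\le2 .\tag{2.1}$$
We then put $B=b^3/\sigma^2$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let (2.1) hold, let $0<x<x'$, and suppose that*
$$\varepsilon\equiv\frac{m_n+\sigma}{x}+\Big(\frac{Bx'}{\sigma^2\sqrt n}\Big)^{1/2}+\frac{B}{\sqrt n\,(x'-x)}\le c .\tag{2.2}$$
*Then $p_n(x')>0$ and*
$$\exp\Big\{-(1+C\sqrt\varepsilon)\frac{x'^2-x^2}{2\sigma^2}\Big\}\le\frac{p_n(x')}{p_n(x)}\le\exp\Big\{-(1-C\sqrt\varepsilon)\frac{x'^2-x^2}{2\sigma^2}\Big\}.\tag{2.3}$$

**Remark 1.** A restriction of each of the three kinds in (2.2) is needed. Far below $m_n$ the probability $p_n$ is close to one. At levels of order $\sqrt n$ the exponent is no longer quadratic. For a single variable $\xi=\pm a$, the function $p_n$ is constant on intervals of length $2a/\sqrt n$.

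**Remark 2.** The field may depend on $n$. Suppose that it consists of $d$ coordinates bounded by $1$, with arbitrary dependence, and that $\sigma$ is bounded away from zero. Then $m_n\le\sqrt{2\ln 2d}$, so (1.2) holds as soon as $\ln d=o(x_n^2)$. This admits any $d$ with $\ln d=o(n)$. The Gaussian approximation of the maximum requires in general $\ln^3d=o(n)$, see [6].

### Proof of Theorem 1

In this proof $C$ and the constants in $O(\cdot)$ are absolute, and $c$ is chosen last.

It suffices to treat finite $T$. Indeed, along finite sets increasing to $T$, the numbers $\sigma$ and $m_n$ converge, and so does $p_n$ at its points of continuity. The remaining points are reached by left continuity.

By scaling we assume $\sigma=1$. We adjoin the variables $-\xi(t)$ to the field and keep the letter $T$ for the doubled set, so that norms become maxima. Since $1\le E\|\xi\|^2\le2b^2$, there is an absolute $c_0>0$ such that
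$$E\|\xi\|^je^{3\kappa\|\xi\|}\le CB\ \ (j=1,2,3),\qquad Ee^{\kappa\|\xi\|}\le2,\qquad Ee^{-\kappa\|\xi\|}\ge\tfrac12\tag{2.4}$$
whenever $0\le\kappa B\le c_0$.

Write $\Sigma_k=\xi_1+\dots+\xi_k$ and $\mu=\sqrt n\,m_n$. For a nonempty set $A\subset T$ let
$$Z=Z_A=\max_{t\in A}\Sigma_n(t),\qquad Z_0=\max_{t\in A}\Sigma_{n-1}(t).$$
Let $\tau$ and $s$ be the first points, in a fixed ordering, at which these two maxima are attained. Put
$$U=\xi_n(s),\qquad V=\|\xi_n\|,\qquad D_0=Z-Z_0-U,\qquad D=\xi_n(\tau)-U .$$
From $Z_0+\xi_n(s)\le Z\le Z_0+\xi_n(\tau)$ we get
$$0\le D_0\le D\le2V,\qquad |U|\le V,\qquad|Z-Z_0|\le V.\tag{2.5}$$
The point $\tau$ is a symmetric function of the samples, and $Z=\sum_i\xi_i(\tau)$. Hence
$$EZg(Z)=nEUg(Z)+R(g),\qquad R(g)\equiv nEDg(Z).\tag{2.6}$$

We shall use the tensorization of entropy in the following form [3, Chapters 4 and 6]. If $Y>0$ is a symmetric function of $\xi_1,\dots,\xi_n$, and $Y_0>0$ is a function of $\xi_1,\dots,\xi_{n-1}$, then
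$$EY\ln Y-EY\ln EY\le nE\big[Y\ln(Y/Y_0)-Y+Y_0\big].\tag{2.7}$$

Call a function $g>0$ *$\kappa$-regular* if $0<g'\le\kappa g$ and $|g''|\le\kappa g'$.

**Lemma 1.** *Let $g=e^\psi$ be $\kappa$-regular, with $\kappa B\le c_0$. Let $Q$ be the probability measure with density $g(Z)/Eg(Z)$, and let $\mathcal K=E_Q\ln(dQ/dP)$. Then*
$$\big|EZg(Z)-R(g)-nE\sigma_s^2g'(Z)\big|\le\tfrac12R(g)+C\kappa B\,nEg'(Z),\tag{2.8}$$
*and, for every $L>0$,*
$$\mathcal K\le\frac n2E_Q\sigma_s^2\psi'(Z)^2+\kappa^2L\,nE_QD+Cn\kappa^2B(\kappa+1/L).\tag{2.9}$$

**Proof.** On $[Z_0-V,Z_0+V]$ the functions $g$ and $g'$ differ from their values at $Z_0$ by a factor at most $e^{\kappa V}$. Moreover $V$ is independent of $(Z_0,s)$. By (2.4), $Eg(Z_0)\le2Eg(Z)$ and $Eg'(Z_0)\le2Eg'(Z)$.

Given the first $n-1$ samples, $U$ has mean $0$ and variance $\sigma_s^2$. Taylor's formula and (2.4) give
$$EUg(Z_0+U)=E\sigma_s^2g'(Z_0)+O(\kappa B)Eg'(Z_0)=E\sigma_s^2g'(Z)+O(\kappa B)Eg'(Z).$$
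Next we estimate $|U|\,(g(Z)-g(Z_0+U))$. If $\kappa V\le1/2$, it is at most $\kappa VD_0g(Z)\le Dg(Z)/2$. If $\kappa V>1/2$, it is at most
$$2V^2e^{\kappa V}g'(Z_0)\le4\kappa V^3e^{\kappa V}g'(Z_0).$$
Substituting into (2.6), we obtain (2.8).

Now put $u=\psi(Z)-\psi(Z_0)$. Inequality (2.7) with $Y=g(Z)$ and $Y_0=g(Z_0)$ reads $\mathcal K\le nE_Q(u-1+e^{-u})$. Since $|\psi'|\le\kappa$ and $|\psi''|\le2\kappa^2$,
$$u-1+e^{-u}\le\tfrac12\psi'(Z_0)^2(U+D_0)^2+C\kappa^3V^3e^{\kappa V}.$$
By (2.5) we have $(U+D_0)^2\le U^2+2VD_0$ and $VD_0\le LD+2V^3/L$. By (2.4) we have $E_QV^3e^{\kappa V}\le CB$. Finally,
$$Eg(Z)\psi'(Z_0)^2U^2,\qquad Eg(Z_0)\psi'(Z_0)^2U^2=Eg(Z_0)\psi'(Z_0)^2\sigma_s^2,\qquad Eg(Z)\psi'(Z)^2\sigma_s^2$$
differ from each other by $O(\kappa^3B)Eg(Z)$. This proves (2.9). ∎

The next lemma is a version of Talagrand's inequality. We include the short proof.

**Lemma 2.** *Let $\sigma_t^2\le v\le1$ on $A$, and let $0<\theta B\le\min(c_0,1/16)$. Then*
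$$\ln Ee^{\theta Z_0}\le\ln Ee^{\theta Z_A}\le2\theta\mu+n\theta^2\big(v/2+C\sqrt{\theta B}\big).$$

**Proof.** The first inequality follows from $Z\ge Z_0+U$ and Jensen's inequality.

Let $\Gamma(\lambda)=\ln Ee^{\lambda Z}$ for $0<\lambda\le\theta$. We apply Lemma 1 to $g(z)=e^{\lambda z}$, with $L=\sqrt{B/\theta}$. By (2.8), $nE_QD\le2\Gamma'(\lambda)+Cn\lambda^2B$. Since $\mathcal K=\lambda\Gamma'-\Gamma$, inequality (2.9) gives
$$(\Gamma(\lambda)/\lambda)'\le2L\Gamma'(\lambda)+n\big(v/2+C\sqrt{\theta B}\big).$$
Integration over $(0,\theta)$ yields
$$(1-2\sqrt{\theta B})\,\Gamma(\theta)\le\theta EZ+n\theta^2\big(v/2+C\sqrt{\theta B}\big),$$
and $EZ\le\mu$. ∎

From now on $Z=Z_T$ and $p(y)=P\{Z\ge y\}$. For a level $y>0$ write $\theta=y/n$ and $r=\theta y$. Call $y$ *admissible* if
$$\mu+\sqrt n\le2\varepsilon y,\qquad\theta B\le\varepsilon^2 .$$
In this case $r\ge1/(4\varepsilon^2)$. By (2.2), all levels in $[x\sqrt n/2,\ x'\sqrt n]$ are admissible.

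We smooth $p$ with the logistic function $\ell(u)=1/(1+e^{-u})$, on the scale $w=B/\sqrt\varepsilon$:
$$F(y)=E\,\ell\Big(\frac{Z-y}w\Big),\qquad f(y)=-F'(y)=\frac1wE\,\ell'\Big(\frac{Z-y}w\Big).$$
Note that $p\le2F$, and that $\theta w\le\varepsilon^{3/2}$ at admissible levels. Our aim is to show that $f(y)/F(y)=(1+O(\sqrt\varepsilon))\theta$.

**Step 1. Rough bounds.** Let $y$ be admissible. Choose $t$ with $\sigma_t=1$, and let $\Lambda(\lambda)=\ln Ee^{\lambda\xi(t)}$. By (2.4), $|\Lambda'''|\le CB$ on $[0,2\theta]$.

Tilt the samples by $e^{\lambda\xi(t)}$ with $\lambda=(1+10\varepsilon)\theta$. Then $\Sigma_n(t)$ has mean $(1+10\varepsilon+O(\varepsilon^2))y$ and variance at most $2n\le8\varepsilon^2y^2$. By Chebyshev's inequality it lies in $[y,(1+20\varepsilon)y]$ with probability at least $1/2$. Therefore
$$p(y)\ge\tfrac12e^{n\Lambda(\lambda)-\lambda(1+20\varepsilon)y}\ge e^{-r(1/2+C\varepsilon)}.\tag{2.10}$$

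If $\sigma_t^2\le v$ on $A$, Lemma 2 gives $Ee^{\theta(Z_A-y)}\le e^{-r(1-v/2-C\varepsilon)}$. Hence we can fix an absolute constant $K$ such that, with $A_0=\{t:\sigma_t^2>1-K\varepsilon\}$,
$$E\big(Z-(1+K\varepsilon)y\big)_+\le\theta^{-1}e^{-K\varepsilon r}Ee^{\theta(Z-y)}\le\theta^{-1}p(y),\tag{2.11}$$
$$Ee^{\theta(Z_A-y)}\le e^{-\varepsilon r}p(y)\le4\varepsilon p(y)\qquad\text{for }A\subset T\setminus A_0 .\tag{2.12}$$

**Step 2. The upper bound for $f$.** We show that for every admissible $y$
$$f(y)\le(1+C_1\sqrt\varepsilon)\,\theta F(y),\tag{2.13}$$
with an absolute constant $C_1\ge1$.

We partition $T$ according to the size of the variance, omitting empty classes. Since $Z$ coincides with one of the $Z_A$,
$$f(y)\le\sum_Af_A,\qquad f_A=\frac1wE\,\ell'\Big(\frac{Z_A-y}w\Big).$$
For $w'\ge w$ the function $g(z)=\ell((z-y)/w')$ is $(1/w')$-regular. As $R(g)\ge0$, inequality (2.8) gives
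$$n\Big(\min_{t\in A}\sigma_t^2-CB/w'\Big)Eg'(Z_A)\le EZ_Ag(Z_A).\tag{2.14}$$
We also have
$$f_A\le\frac{w'}wEg'(Z_A),\qquad zg(z)\le ye^{\lambda(z-y)}\quad\text{if }\ \frac1y\le\lambda\le\frac1{w'} .\tag{2.15}$$
The first inequality holds because $\ell'(u)$ decreases in $|u|$. The second follows from $\ell(u)\le e^u$ when $z\le y$, and from $z\le ye^{(z-y)/y}$ when $z\ge y$.

*The class $A_0$.* Take $w'=w$. By (2.14), (2.11) and $\theta^{-1}=y/r$,
$$n(1-C\sqrt\varepsilon)f_{A_0}\le EZ_+g(Z)\le(1+K\varepsilon)yF(y)+\theta^{-1}p(y)\le(1+C\varepsilon)yF(y).$$

*The class $A=\{v_0<\sigma_t^2\le1-K\varepsilon\}$.* Here $v_0$ is a small absolute constant, specified below. Take $w'=w$ and $\lambda=\theta$. Then (2.14), (2.15) and (2.12) give $f_A\le C\varepsilon\theta p(y)$.

*Small variances.* Let $v$ run through $v_0,v_0/2,v_0/4,\dots$, ending with the first value for which $v^2<\theta w$. Since $\theta w\le\varepsilon^{3/2}<v_0^2$, all these values satisfy $\theta w\le4v^2$. Put $\lambda=\theta v^{-1/4}$. We claim that the class $A$ corresponding to $v$ satisfies
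$$f_A\le4\theta v^{-2}Ee^{\lambda(Z_A-y)}.$$

For each $v$ except the last, the class is $A=\{v/2<\sigma_t^2\le v\}$. Take $w'=w/v$, so that $CB/w'\le v/4$ and $\lambda w'\le1$. The claim follows from (2.14) and (2.15). For the last $v$, the class is $A=\{\sigma_t^2\le v\}$. The claim then follows from $\ell'(u)\le e^{-|u|}$, $\lambda w\le1$ and $1/w\le\theta v^{-2}$.

In all these cases $\lambda B\le\lambda w\le4v^{7/4}$. If $v_0$ is small enough, Lemma 2 gives
$$\ln Ee^{\lambda(Z_A-y)}\le r\big[-(1-4\varepsilon)v^{-1/4}+Cv^{3/8}\big]\le-2r-\tfrac14v^{-1/4}.$$
By (2.10), the total contribution of these classes is at most $C\theta e^{-2r}\le C\varepsilon\theta p(y)$. This proves (2.13).

Since $|1_{\{u\ge0\}}-\ell(u)|\le2\ell'(u)$, it follows that
$$|p(y)-F(y)|\le2wf(y)\le4\theta wF(y).\tag{2.16}$$

**Step 3. The remainder is small.** Let $y\in[x\sqrt n,x'\sqrt n]$ and $\gamma=2C_1\sqrt\varepsilon$. Then
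$$p(y-u)\le4p(y)\,e^{(1+\gamma/2)\theta u},\qquad u\ge0 .\tag{2.17}$$
For $u\le y/2$ this follows by integrating (2.13) and using (2.16). For $u>y/2$ the right-hand side exceeds $1$, by (2.10).

Consider the weight
$$g=e^\psi,\qquad\psi(z)=\theta(z-y)-\gamma\ln\cosh\theta(z-y).$$
It is $2\theta$-regular, and $g(z)\le e^{\theta(z-y)}$ everywhere. For $z\ge y$ we have $g(z)\ge1$. For $z<y$, the value $g(z)$ lies between $e^{-(1+\gamma)\theta(y-z)}$ and twice this number. Splitting the half-line $z<y$ into intervals of length $1/\theta$ and using (2.17), we find
$$E[g(Z);Z<y]\le\frac{Cp(y)}\gamma,\qquad E(y-Z)_+g(Z)\le\frac{Cp(y)}{\theta\gamma^2}\le C\varepsilon yp(y).\tag{2.18}$$

Let $Q$ be the measure of Lemma 1 for this $g$ and $A=T$. Since $Eg(Z)\ge p(y)$, (2.18) implies
$$E_QZ\ge(1-C\varepsilon)y .\tag{2.19}$$
On the event $\{s\notin A_0\}$ the variable $Z_0$ is the maximum of $\Sigma_{n-1}$ over $T\setminus A_0$. Also $g(Z)\le e^{\theta V}e^{\theta(Z_0-y)}$. So (2.12) and the first inequality of Lemma 2 give $Q\{s\notin A_0\}\le8\varepsilon$, whence $E_Q(1-\sigma_s^2)\le C\varepsilon$.

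Put $R_Q=nE_QD$. Lemma 1 with $\kappa=2\theta$ and $L=1/(16\theta)$ now gives
$$\big|E_QZ-R_Q-nE_Q\psi'(Z)\big|\le\tfrac12R_Q+C\varepsilon y,\tag{2.20}$$
$$\mathcal K\le\frac n2E_Q\psi'(Z)^2+\frac\theta4R_Q+C\varepsilon r .$$
On the other hand, by Jensen's inequality and Lemma 2,
$$\theta E_QZ\le\mathcal K+\ln Ee^{\theta Z}\le\mathcal K+\frac{n\theta^2}2+C\varepsilon r .$$
When these three inequalities are combined, the main terms form a square:
$$\frac\theta4R_Q\le\frac n2E_Q\big(\psi'(Z)-\theta\big)^2+C\varepsilon r\le\Big(\frac{\gamma^2}2+C\varepsilon\Big)r .$$
Thus $R_Q\le C\varepsilon y$.

It remains to compare $Eg(Z)$ with $p(y)$. By (2.19) and (2.20), $E_Q\psi'(Z)\ge(1-C\varepsilon)\theta$. This means that
$$E_Q\tanh\theta(Z-y)\le C\varepsilon/\gamma\le1/4 .$$
As $\tanh1>3/4$, it follows that $Q\{\theta(Z-y)\le1\}\ge1/4$. By (2.18),
$$Eg(Z)\le4E[g(Z);Z\le y+1/\theta]\le Cp(y)/\gamma .$$
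Consequently
$$R(g)=R_Q\,Eg(Z)\le C\sqrt\varepsilon\,yp(y).\tag{2.21}$$

**Step 4. The lower bound for $f$, and conclusion.** Let $g_1(z)=\ell((z-y)/w)$. Then $g_1\le g$, because $1/w\ge(1+\gamma)\theta$. Since $D\ge0$, we have $R(g_1)\le R(g)$. Applying (2.8) to $g_1$, and then (2.18) and (2.21), we get
$$n(1+C\sqrt\varepsilon)f(y)\ge yF(y)-E(y-Z)_+g(Z)-\tfrac32R(g)\ge(1-C\sqrt\varepsilon)\,yF(y).$$
Together with (2.13), this gives $f(y)/F(y)=(1+O(\sqrt\varepsilon))\,y/n$ on $[x\sqrt n,x'\sqrt n]$. We integrate, and use (2.16) at the two endpoints:
$$\ln\frac{p_n(x)}{p_n(x')}=(1+O(\sqrt\varepsilon))\frac{x'^2-x^2}2+O\Big(\frac{wx'}{\sqrt n}\Big).$$
By (2.2), $w/\sqrt n\le\sqrt\varepsilon\,(x'-x)$. The last term is therefore $O(\sqrt\varepsilon)(x'^2-x^2)$, and Theorem 1 is proved. ∎

## 3. Random fields with a finite entropy integral

One aim of [12] was to use only finite-point distributions in the hypotheses. Theorem 1 can be put in this form. As in [12], let
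$$\|\eta\|_{(1)}=\sup_{k\ge2}\big(2E|\eta|^k/k!\big)^{1/k},\qquad\rho_1(t,s)=\|\xi(t)-\xi(s)\|_{(1)},$$
and let $H_1$ be the metric entropy of $(T,\rho_1)$. The hypotheses of the main theorem of [12] amount to
$$a_1\equiv\sup_t\|\xi(t)\|_{(1)}<\infty,\qquad\int_0^1H_1(v)\,dv<\infty .\tag{3.1}$$
They hold, for instance, for the Hölder fields on bounded subsets of $R^k$ considered there.

We use a standard chaining bound, see [7, Theorem 3.5].

**Chaining inequality.** *Let a countable set have diameter at most $\delta$ and entropy $H$ in a pseudometric $\rho$. Suppose that*
$$P\{|Y(t)-Y(s)|>(\alpha\sqrt u+\beta u)\rho(t,s)\}\le2e^{-u},\qquad u\ge0 .$$
*Then for each $t_0$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$\sup_t|Y(t)-Y(t_0)|\le C\int_0^\delta\big[\alpha\sqrt{H(v)+u}+\beta(H(v)+u)\big]dv .\tag{3.2}$$

**Corollary 1.** *Let (3.1) hold, and put $J=\int_0^{2a_1}(1+H_1(v))\,dv$. Then (2.1) holds with $b=CJ$, and $m_n\le CJ$ for all $n$. Thus Theorem 1 holds with both $b$ and $m_n$ replaced by $CJ$, where $C$ is absolute.*

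**Proof.** By Bernstein's inequality, $S_n$ satisfies the hypothesis of (3.2) with $\rho=\rho_1$, $\alpha=\sqrt2$ and $\beta=n^{-1/2}$. The same inequality controls $S_n(t_0)$. Hence $P\{\|S_n\|>CJu\}\le3e^{-u}$ for $u\ge1$ and every $n$, including $n=1$. ∎

## 4. Asymptotic behaviour in the moderate zone

**Theorem 2.** *For a centered field with $0<\sigma<\infty$, the following statements are equivalent.*

*(a) Relation (1.1) holds for every moderate sequence.*

*(b) Cramér's condition holds and $\sup_nm_n<\infty$.*

*(c) Relation (1.2) holds for all moderate $x_n<x_n'$ with $\sqrt n\,(x_n'-x_n)\to\infty$.*

The equivalence of (a) and (b) is of the kind established in [13]. The new assertion is (c).

**Proof.** Theorem 1 shows that (b) implies (c).

Assume (c), and let $x_n$ be moderate. The one-dimensional central limit theorem gives $\liminf_np_n(u)>0$ for every fixed $u$. So there are $u_n\to\infty$ with $u_n=o(x_n)$ and $p_n(u_n)\ge1/x_n$ for large $n$. Applying (c) to the pair $u_n,x_n$, we obtain (a).

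Assume (a). By monotonicity, $p_n(u_n)\to0$ whenever $u_n\to\infty$. Suppose that Cramér's condition fails. Then there are $y_k\to\infty$ and $a_k\to0$ with $P\{\|\xi\|\ge2y_k\}\ge e^{-a_ky_k}$, and we may take $a_k\ge y_k^{-1/2}$. Put $n_k=\lfloor y_k/\sqrt{a_k}\rfloor$ and $u_k=y_k/\sqrt{n_k}$. Then $u_k^2\ge y_k\sqrt{a_k}\to\infty$ and $u_k/\sqrt{n_k}\to0$. However,
$$p_{n_k}(u_k)\ge P\{\|\xi\|\ge2y_k\}\,P\{\|\Sigma_{n_k-1}\|\le y_k\}\ge\tfrac12e^{-a_ky_k}=e^{-o(u_k^2)}$$
for large $k$, which contradicts (a).

Finally, the Efron–Stein inequality gives $\operatorname{Var}\|S_n\|\le E\|\xi\|^2$. If $m_n\to\infty$ along a subsequence, then $p_n(m_n/2)\to1$ along it, which is impossible. Thus (b) holds. ∎

**Corollary 2.** *Let the conditions of Theorem 2 hold, let $x_n$ be moderate, and let $\sqrt n\,\Delta_n\to\infty$. Then*
$$P\{x_n\le\|S_n\|<x_n+\Delta_n\}\sim\big(1-e^{-x_n\Delta_n/\sigma^2}\big)\,p_n(x_n).$$
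*In particular, given $\|S_n\|\ge x_n$, the variable $x_n(\|S_n\|-x_n)/\sigma^2$ converges in law to the standard exponential distribution.*

**Proof.** Along subsequences on which $x_n\Delta_n$ is bounded, this is (c). If $x_n\Delta_n\to\infty$, compare with $\Delta_n=u/x_n$ and let $u\to\infty$. ∎

**Remark 3.** In Monte Carlo terms, dividing a small failure probability by a fixed $k>1$ requires an increase of $x$ by $(1+o(1))\,\sigma^2x^{-1}\ln k$. This holds even for fields which do not satisfy the central limit theorem. An example is $\xi(j)=\pm1/\sqrt{\ln(j+1)}$, $j\ge1$, with independent symmetric signs. For this field (b) follows from Hoeffding's inequality.

We turn to the asymptotics of $p_n(x)$ itself. Again we adjoin the variables $-\xi(t)$ to the field. Let
$$T_*=\{t:\sigma_t^2\ge\sigma^2/2\},\qquad\Lambda_t(\lambda)=\ln Ee^{\lambda\xi(t)} .$$
Under Cramér's condition, for small $x/\sqrt n$ and $t\in T_*$, the equation $\Lambda_t'(\lambda_t)=x/\sqrt n$ has a unique root. Put
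$$I_t=\frac{\lambda_tx}{\sqrt n}-\Lambda_t(\lambda_t),\qquad W_n(x)=E\sup_{t\in T_*}\exp\big\{\lambda_t\sqrt n\,(S_n(t)-x)\big\}.$$
We say that $\xi$ *satisfies the central limit theorem* if $S_n$ converges in law in $\ell^\infty(T)$ to a tight Gaussian element.

**Theorem 3.** *Let $x_n$ be moderate, and let one of the following conditions hold:*

*(i) $\xi$ satisfies the central limit theorem and $\|\xi\|$ is bounded by a constant;*

*(ii) $\xi$ satisfies the central limit theorem and Cramér's condition, and $x_n=O(\sqrt n/\ln n)$;*

*(iii) $\xi$ satisfies (3.1).*

*Then*
$$p_n(x_n)\sim\frac{\sigma}{x_n\sqrt{2\pi}}\,W_n(x_n).\tag{4.1}$$
*Moreover, $0\le\ln W_n(x_n)+n\inf_{T_*}I_t=o(x_n)$. In case (iii) the last bound improves to $O(x_n^{2/3})$.*

**Remark 4.** For a single $t$ the expectation in the definition of $W_n$ equals $e^{-nI_t}$. The right-hand side of (4.1) is then the classical asymptotics of $P\{S_n(t)\ge x_n\}$. So Chernoff's bound, with the tilt optimized at each point, misses the same factor for a field as for one variable. For Gaussian fields a formula of this kind is the theorem of Lifshits [15].

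### Proof of Theorem 3

We take $\sigma=1$ and write $x=x_n$, $\theta=x/\sqrt n$. Constants may now depend on the field and on the sequence $x_n$. In all three cases Cramér's condition holds and $m_n$ is bounded. Uniformly on $T_*$,
$$\lambda_t=(1+O(\theta))\,\theta/\sigma_t^2,\qquad nI_t=(1+O(\theta))\,x^2/2\sigma_t^2 .\tag{4.2}$$
In particular $\theta/2\le\lambda_t\le3\theta$ for large $n$.

Let $L$ be a bound for $\|\xi\|$ in case (i), and let $L=4b\ln n$ otherwise. For large $n$,
$$E\big[e^{6\theta\|\xi\|};\|\xi\|>L\big]\le2n^{-2}.\tag{4.3}$$
Define
$$h=\ln E\sup_{t\in T_*}\exp\{\lambda_t\Sigma_n(t)-n\Lambda_t(\lambda_t)\}\ge0 .$$

**Lemma 3.** *We have $h=o(x)$ in cases (i) and (ii), and $h=O(x^{2/3})$ in case (iii). Consequently, in all cases,*
$$(1+\theta L)(h+\ln x)=o(x).\tag{4.4}$$

**Proof.** We partition $T_*$ into cells and change the measure in each. Let $\zeta_t$ be functions of one sample and let $j$ be a point of a cell $A$. Let $P_j$ be the law under which the samples are independent, each with density $e^{\zeta_j}/Ee^{\zeta_j}$. By Jensen's inequality, $\ln E_je^{\zeta_t-\zeta_j}\ge E_j(\zeta_t-\zeta_j)$. Hence, for any random variable $Y$,
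$$Ee^Y\sup_{t\in A}\prod_{i=1}^n\frac{e^{\zeta_t(\xi_i)}}{Ee^{\zeta_t}}\le E_je^{Y+Y_j},\qquad Y_j=\sup_{t\in A}\sum_{i=1}^n\big[(\zeta_t-\zeta_j)(\xi_i)-E_j(\zeta_t-\zeta_j)\big].\tag{4.5}$$

*Case (iii).* Take $\zeta_t=\lambda_t\xi(t)$ and $Y=0$. Consider the pseudometric
$$\rho(t,s)=\|\zeta_t-\zeta_s\|_{(1)}/\theta\le3\rho_1(t,s)+a_1|\lambda_t-\lambda_s|/\theta .$$
For $v\le1$ its entropy is at most $H_1(v/C)+\ln(C/v)$. This bound is integrable and decreasing, hence at most $C/v$.

Use cells of diameter $\delta=x^{-2/3}$. Their number is at most $e^{Cx^{2/3}}$. By the Cauchy–Schwarz inequality, passing to $P_j$ multiplies the norm $\|\cdot\|_{(1)}$ of a function of one sample by at most a constant. So (3.2) applies under $P_j$ with $\alpha=Cx$ and $\beta=C\theta$. With probability at least $1-e^{-u}$,
$$Y_j\le C\big(x\sqrt\delta+\theta+x\delta\sqrt u+\theta\delta u\big)\le Cx^{2/3}+u/2 .$$
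Summing (4.5) over the cells gives $h\le Cx^{2/3}$.

*Cases (i) and (ii).* Here $\theta L\le C$. Let $d$ be the $L_2$ pseudometric of the field and $N(\delta)$ its covering number. Put
$$\varpi_n(\delta)=E\sup_{d(t,s)\le\delta}|S_n(t)-S_n(s)| .$$
The central limit theorem implies that $\varpi_n(\delta_n)\to0$ whenever $\delta_n\to0$ [20, Corollary 2.3.12]. It also implies that $\delta^2\ln N(\delta)\to0$ as $\delta\to0$ [14, Corollary 3.19].

Use cells in which $d(t,s)\le\delta$ and $|\lambda_t-\lambda_s|\le\theta\delta$. Their number is at most $CN(\delta/2)/\delta$. Take
$$\zeta_t=\lambda_t\xi(t)1_{\{\|\xi\|\le L\}},\qquad Y=3\theta\sum_{i=1}^n\|\xi_i\|1_{\{\|\xi_i\|>L\}} .$$
By (4.3), $n\ln Ee^{\zeta_t}\le n\Lambda_t(\lambda_t)+C$. So $e^h$ is at most $C$ times the sum over the cells of the left-hand sides of (4.5). The one-sample density of $P_j$ is bounded by a constant $1/q$, and hence $E_je^{2Y}\le C$.

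We now use Bousquet's inequality [3, Theorem 12.5]. For a supremum $Z$ of sums of $n$ centered i.i.d. terms, bounded by $1$ and with variances at most $v$, it states that
$$\ln Ee^{\lambda(Z-EZ)}\le(nv+2EZ)(e^\lambda-1-\lambda),\qquad\lambda\ge0 .$$
Since the $\zeta_t$ are bounded by a constant, it gives $\ln E_je^{2Y_j}\le C(E_jY_j+x^2\delta^2)$.

To bound $E_jY_j$, let $e_i$ be independent symmetric signs and put $Y^*=\sup_{t\in A}|\sum_ie_i(\zeta_t-\zeta_j)(\xi_i)|$. Symmetrization gives $E_jY_j\le2E_jY^*$. The original law of a sample is a mixture in which the tilted law has weight $q$. Deleting the terms drawn from the other component does not increase the expected supremum. Averaging over the choice of component then gives $EY^*\ge qE_jY^*$, by Jensen's inequality. Finally we remove the truncation by the contraction principle, and the signs by desymmetrization. This gives $EY^*\le Cx(\varpi_n(\delta)+\delta)$.

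Applying the Cauchy–Schwarz inequality in (4.5), we arrive at
$$h\le\ln N(\delta/2)+\ln(C/\delta)+Cx(\varpi_n(\delta)+\delta)+Cx^2\delta^2 .$$
The choice $\delta^2=u/x$ shows that $\limsup h/x\le Cu$ for every $u>0$. ∎

**Reduction of the parametric set.** Let $I_*=\inf_{T_*}I_t$. For nonempty $A\subset T_*$, define $W(A)$ as $W_n(x)$, with the supremum taken over $A$. Then
$$\sup_Ae^{-nI_t}\le W(A)\le e^h\sup_Ae^{-nI_t}.\tag{4.6}$$
With Lemma 3, this proves the last assertions of the theorem.

Put $T'=\{t\in T_*:n(I_t-I_*)\le h+2\ln x\}$. By (4.6), $W(T_*\setminus T')\le x^{-2}W(T')$. This also bounds the probability that the supremum of $S_n$ over $T_*\setminus T'$ is at least $x$. For $T\setminus T_*$ the corresponding probability is at most $e^{-(1-o(1))x^2}$, by Lemma 2 applied at $2\theta$. On the other hand, $W(T')\ge e^{-(1+o(1))x^2/2}$.

It therefore suffices to prove (4.1) with both suprema taken over $T'$. By (4.2), $\sigma_t\to1$ uniformly on $T'$.

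**The remainder.** We first work with a finite subset of $T'$. All estimates will be uniform in this subset. Put $\eta_i(t)=\lambda_t(\xi_i(t)-\theta)$. Let $M$ and $M_0$ be the maxima of $\sum_{i\le n}\eta_i$ and $\sum_{i<n}\eta_i$. Define $s,U,V,D_0,D$ as in Section 2, with $\eta$ in place of $\xi$. Relations (2.5) and (2.6) remain valid, since they do not use centering. Note that $V\le3\theta\|\xi_n\|+1$.

Let $W=Ee^M$ and $dQ=W^{-1}e^MdP$. We apply (2.7) with $Y=e^M$ and $Y_0=e^{M_0-I_s}$. Here $EY_0=Ee^{M_0+U}=Ee^{M-D_0}$, so that
$$E_QM-\ln W\le nE_Q\big[U+D_0+I_s-1+e^{-D_0}\big].$$
By (2.6), $E_QM=nE_Q(U+D)$. The terms with $U$ cancel, and (4.6) gives
$$nE_Q(D-D_0)+nE_Q(1-e^{-D_0})\le\ln W+nE_QI_s\le2h+2\ln x .\tag{4.7}$$
Both terms on the left are nonnegative.

Since $|M-M_0|\le V$, (4.3) implies $E_Q[1+V;\|\xi_n\|>L]\le Cn^{-2}$. Also $D_0\le(1+2V)(1-e^{-D_0})$. From (4.7) and (4.4) we conclude that
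$$nE_Q(1+V)(1-e^{-D_0})=o(x),\qquad nE_QD=o(x).\tag{4.8}$$

**A local limit theorem for $M$.** Let $k(z)$ be either the constant $1/x$ or the function $e^{-|z|}$. Let $g$ have an absolutely continuous derivative, and suppose that $|g|\le C$ and $|g'|+|g''|\le Ck$. We claim that
$$E_QMg(M)=x^2E_Qg'(M)+o(x)+o(x^2)E_Qk(M).\tag{4.9}$$

Put $dQ'=e^{-D_0}dQ=W^{-1}e^{M_0+U}dP$. For any bounded Lipschitz function $\varphi$,
$$|\varphi(M)-e^{-D_0}\varphi(M_0+U)|\le(\|\varphi\|_\infty+\|\varphi'\|_\infty)(1-e^{-D_0}).\tag{4.10}$$
By (2.6), (4.8) and (4.10),
$$E_QMg(M)=nE_{Q'}Ug(M_0+U)+o(x).$$
Under $Q'$, given the first $n-1$ samples, $\xi_n$ has the law tilted by $e^{\lambda_s\xi(s)}$. So $U$ has conditional mean zero and conditional variance $(1+o(1))x^2/n$. Its conditional moments satisfy $E|U|^je^{|U|}\le C\theta^j$ for $j\le3$. As $k(z+u)\le e^{|u|}k(z)$, Taylor's formula gives
$$nE_{Q'}Ug(M_0+U)=x^2E_{Q'}g'(M_0+U)+o(x^2)E_{Q'}k(M_0).$$
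By (4.10) and (4.8), we may replace $E_{Q'}g'(M_0+U)$ by $E_Qg'(M)$. The resulting error is $o(x^3/n)=o(x)$. Finally, $e^zk(z)$ is nondecreasing, and therefore
$$E_{Q'}k(M_0)\le CE_{Q'}k(M_0+U)\le CE_Qk(M).$$
This proves (4.9).

We apply (4.9) twice. Stein's equation $g_0'(u)-ug_0(u)=u_+-(2\pi)^{-1/2}$ has a solution with $g_0,g_0',g_0''$ bounded [5, Lemma 2.4]. Taking $g(z)=g_0(z/x)$ and $k=1/x$, we get
$$E_QM_+=x/\sqrt{2\pi}+o(x).$$

Next let $\varphi$ be Lipschitz with $|\varphi|+|\varphi'|\le Ce^{-|z|}$, and take $g(z)=\int_{-\infty}^z\varphi$. Then $zg(z)=z_+\int\varphi+O(1)$, and (4.9) becomes
$$xE_Q\varphi(M)=\frac1{\sqrt{2\pi}}\int\varphi+o(1)+o(x)E_Qe^{-|M|}.$$
The choice $\varphi=e^{-|z|}$ shows that $E_Qe^{-|M|}=O(1/x)$. Hence, for every such $\varphi$,
$$xE_Q\varphi(M)\to\frac1{\sqrt{2\pi}}\int\varphi .$$
By uniformity and dominated convergence, this also holds for the supremum $M$ over the whole of $T'$. Approximating $e^{-z}1_{\{z\ge0\}}$ from above and below by such functions, we obtain
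$$P\Big\{\sup_{T'}S_n\ge x\Big\}=P\{M\ge0\}=W(T')\,E_Q[e^{-M};M\ge0]\sim\frac{W(T')}{x\sqrt{2\pi}} .$$
The proof of Theorem 3 is complete. ∎

## 5. Local behaviour of the continuity modulus

An upper bound for the tail of the modulus
$$\omega_{S_n}(\delta)=\sup_{\rho_1(t,s)<\delta}|S_n(t)-S_n(s)|$$
was obtained in [12]. The results above describe this tail from both sides. Put
$$\sigma^2(\delta)=\sup_{\rho_1(t,s)<\delta}E(\xi(t)-\xi(s))^2,\qquad J(\delta)=\int_0^\delta(1+H_1(v))\,dv .$$

**Theorem 4.** *Let (3.1) hold and let $\sigma(\delta)>0$. Then Theorem 1 holds for $P\{\omega_{S_n}(\delta)\ge x\}$, with $\sigma(\delta)$ in place of $\sigma$, and $CJ(\delta)$ in place of $b$ and $m_n$, where $C$ is absolute. For fixed $\delta$, relations (1.2) and (4.1) hold for this probability, with $\sigma(\delta)$ in place of $\sigma$ and with $W_n$ formed from the field of increments.*

**Proof.** The modulus is the norm of the normalized sum for the field $\xi(t)-\xi(s)$, indexed by the pairs with $\rho_1(t,s)<\delta$. This field vanishes on the diagonal. In its own pseudometric $\rho_1$, the parametric set has diameter at most $2\delta$ and entropy at most $2H_1(v/4)$. Hence the field satisfies (3.1), and the number $J$ of Corollary 1 is at most $CJ(\delta)$. It remains to apply Corollary 1 and Theorems 2 and 3. ∎

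## 6. Conclusions

Under Cramér's condition, the conditional deviation probability for a sum of random fields satisfies a two-sided inequality with the Gaussian constant. It holds in the range (2.2), uniformly over parametric sets. As a result, the rough asymptotics throughout the moderate zone is equivalent to its local form on all scales larger than $n^{-1/2}$. Under each of the three conditions of Theorem 3, the deviation probability is equivalent to the pointwise optimized Chernoff bound multiplied by $\sigma/(x\sqrt{2\pi})$.

We have not computed the absolute constants in Theorem 1, and we do not claim that the order $\sqrt\varepsilon$ is optimal. Theorem 3 reduces the exact tail to the exponential moment $W_n$. As in the Gaussian case [15, 19], evaluating that moment in closed form requires information about the local structure of the field.
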